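# Deep Learning Games by the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Schuurmans and Zinkevich that the Nash equilibria of their deep learning game are in bijection with the KKT points of neural network training. A deviation by one player who controls weights amounts to an affine change of biases. The chain rule then shows that this player's cost is exactly the tangent of the training loss, and both directions of the theorem follow together. The argument needs no backward induction and no sum over paths. It covers arbitrary acyclic networks, including constrained and tied parameters.

## 1 Introduction

This paper simplifies the proof that training a neural network can be expressed as a game. Schuurmans and Zinkevich [8] associate a simultaneous move game with every acyclic network that has differentiable convex gates. Their main result identifies its Nash equilibria with the KKT points of the training problem [8, Theorem 4, and Theorem 25 for groups of vertices].

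The computational part of their proof concerns the players who choose weights. A backward induction shows that such a player's cost has the same gradient as the loss. A second backward induction expands that gradient as a sum over paths, from which the cost is shown to be affine. Our contribution is to remove both calculations. When one such player deviates, the network and the game obey the same recursion, with fixed weights and moving biases, except that the game uses the tangent of each gate. Since a composition of tangents is the tangent of the composition, nothing remains to be computed.

The closest earlier work is [8] itself, which contains the only previous proof we know. The game and the theorem are due to its authors, as are the ideas in the first and last steps of our proof. Appendix C compares the two arguments. No result of [8] is assumed.

## 2 One-Layer Learning Games

The one-layer case shows the shape of the proof and introduces the standard tools it needs.

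The **tangent** of a differentiable map $F$ at $z$ is the affine map $z'\mapsto F(z)+DF(z)(z'-z)$. Taking tangents is a linear operation that leaves affine maps unchanged. The **chain rule** says that if $\hat F$ is the tangent of $F$ at $z$, and $g$ is the tangent of $f$ at $F(z)$, then $g\circ\hat F$ is the tangent of $f\circ F$ at $z$. An **affine minorant** of a real function $f$ is an affine function $g$ with $g\le f$ everywhere.

**Fact 1** *Let $f:\mathbb R^k\to\mathbb R$ be convex and differentiable, and fix $z$. Among the affine minorants $g$ of $f$, the unique maximizer of $g(z)$ is the tangent of $f$ at $z$.*

Constraint sets will have the form
$$\Theta=\{w:\ j(w)\le0\text{ for all }j\in J,\quad h(w)=0\text{ for all }h\in H\},$$
where $J$ is a finite set of differentiable convex functions and $H$ is a finite set of affine functions. Call $\Theta$ **qualified** if some $\bar w\in\Theta$ has $j(\bar w)<0$ for every non-affine $j\in J$. This includes both cases allowed in [8]: feasible affine constraints, and Slater's condition. A point $w\in\Theta$ is a **KKT point** of a differentiable function $F$ if there are multipliers $\mu_j\ge0$ and $\lambda_h\in\mathbb R$ with
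$$-\nabla F(w)=\sum_{j\in J}\mu_j\nabla j(w)+\sum_{h\in H}\lambda_h\nabla h(w),\qquad \mu_j\,j(w)=0\ \text{ for all }j\in J.\tag{1}$$

**Fact 2** [5, 6, 9] *The minimizers of an affine function over a qualified set are exactly its KKT points.*

Both facts are classical and are also used in [8]. **(Proofs of all numbered statements are in Appendices A and B.)**

**OCP (One-layer Constrained Learning Problem)** Given inputs $x_1,\dots,x_T$ and differentiable convex losses $\ell_t:\mathbb R^n\to\mathbb R$, minimize $L(\theta)=T^{-1}\sum_t\ell_t(\theta x_t)$ over a qualified set $\Theta$ of matrices.

**OCG (One-layer Constrained Learning Game)** A protagonist picks $\theta\in\Theta$ while an antagonist picks an affine minorant $A_t$ of each $\ell_t$. The protagonist then pays the antagonist $T^{-1}\sum_tA_t(\theta x_t)$.

An action is a **best response** if it maximizes its player's utility with all other actions held fixed. A joint action made up of best responses is a **Nash equilibrium**.

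The equilibria of the OCG can be found in three steps. By Fact 1, the antagonist's best response to $\theta$ is to play the tangent of each $\ell_t$ at $\theta x_t$. By the chain rule, the protagonist's cost function against this response is the tangent of $L$ at $\theta$. By Fact 2, $\theta$ minimizes this cost exactly when it is a KKT point of $L$.

## 3 Deep Learning Games

The same three steps work at any depth. The only new issue is that a deep network multiplies weights by activations that themselves depend on weights.

**Feedforward Neural Network** Let $(V,E)$ be a finite directed acyclic graph, and write $u\to v$ for $(u,v)\in E$. It has a set $I$ of inputs, which no edge enters, and outputs $o_1,\dots,o_n$, which no edge leaves. Each vertex $v$ carries a differentiable convex gate $f_v:\mathbb R\to\mathbb R$. Example $t\in\{1,\dots,T\}$ supplies a feature $x_{vt}$ for each $v\in I$, and we put $x_{vt}=0$ for $v\notin I$. Weights $\theta\in\mathbb R^E$ determine the values
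$$c_{vt}=f_v\Big(x_{vt}+\sum_{u\to v}\theta_{uv}\,c_{ut}\Big).\tag{2}$$
Write $c_{\mathbf ot}=(c_{o_1t},\dots,c_{o_nt})$, and similarly for other quantities indexed by vertices.

Partition $V-I$ into **groups** so that no vertex is an ancestor of another vertex in its group. For a group $\rho$, let $E_\rho$ be the set of edges entering its vertices. The weights $\theta_\rho$ on these edges must lie in a qualified set $\Theta_\rho$, with constraints $J_\rho$ and $H_\rho$. All these constraints together describe $\Theta=\prod_\rho\Theta_\rho$. Singleton groups give the setting of [8, Theorem 4]. Larger groups give that of [8, Theorem 25], which allows tied weights.

**DLP (Deep Learning Problem)** Given differentiable convex losses $\ell_t:\mathbb R^n\to\mathbb R$, put $L_t(\theta)=\ell_t(c_{\mathbf ot})$. Minimize $L=T^{-1}\sum_tL_t$ over $\Theta$.

**DLG (Deep Learning Game)** *Players:* Each group has a protagonist, each vertex has a zanni, and there is one antagonist. *Actions:* The protagonist at $\rho$ picks $\theta_\rho\in\Theta_\rho$. For every $t$, the zanni at $v$ picks an affine minorant $g_{vt}(z)=q_{vt}z+d_{vt}$ of $f_v$, and the antagonist picks an affine minorant $A_t(z)=a_t^\top z+b_t$ of $\ell_t$. All moves are simultaneous. *Utilities:* Run the network with the zannis' functions as gates:
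$$U_{vt}=g_{vt}\Big(x_{vt}+\sum_{u\to v}\theta_{uv}\,U_{ut}\Big).\tag{3}$$
The zanni at $v$ receives $\sum_tU_{vt}$, the antagonist receives $U^a=T^{-1}\sum_tA_t(U_{\mathbf ot})$, and every protagonist receives $U^p=-U^a$.

As with one layer, the players who choose minorants respond with tangents.

**Lemma 3** *For each $\theta\in\Theta$, exactly one joint action with weights $\theta$ has the antagonist and all zannis playing best responses. In it, $U_{vt}=c_{vt}$ for all $v$ and $t$, and $g_{vt}$ and $A_t$ are the tangents of $f_v$ and $\ell_t$ at the arguments these functions receive in the evaluation of $L_t(\theta)$.*

Following [8], we call this joint action the **joint action expansion for $\theta$**. The next lemma carries the simplification. It is an exact identity, valid for deviations of any size.

**Lemma 4** *Start from the joint action expansion for $\theta$, and let the protagonist at $\rho$ alone deviate, so that the weights become $\theta+\delta$ with $\delta$ zero outside $E_\rho$. Then*
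$$U^p=-L(\theta)-\nabla L(\theta)^\top\delta.$$

Together with Fact 2, these lemmas give the main result of [8].

**Theorem 5 (DLG Nash Equilibrium)** *The Nash equilibria of the DLG are exactly the joint action expansions for the KKT points of the DLP.*

**Corollary 6** *When $\Theta=\mathbb R^E$, the Nash equilibria of the DLG are exactly the joint action expansions for the critical points of $L$.*

## 4 Related Work

Several other games have been attached to neural networks. Balduzzi [1] treats units as players, and uses sums over paths to show that the output of a linear network is affine in the weights of one unit. Vesseron, Redko and Laclau [10] relate local minima of certain networks to equilibria of congestion games. Gaubert and Vlassopoulos [4] represent the output of a ReLU or softplus network as the value of a turn-based game, which Zimmermann et al. [12] adapt to recover gradients. These games all differ from the DLG.

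The ingredients of Lemma 4 are familiar outside game theory. Passing tangents through a computation in order is forward-mode automatic differentiation [11]. The observation that a weight acts only through the summed input of a unit underlies backpropagation [7] and perturbation-based training [3]. We combine them with the group condition of [8], which makes the change in the biases exactly linear in the deviation.

## 5 Conclusion

In the deep learning game, the zannis and the antagonist play tangents, so each protagonist faces the tangent of the loss. The bijection between Nash equilibria and KKT points is then the optimality condition for an affine objective. Convexity of the gates and losses enters only through Fact 1, so the proof also applies to other incentives that force these players to choose tangents.

## A Proofs for Section 2 (Classical Facts)

These are textbook arguments, included for completeness.

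**Proof (of Fact 1):** Every minorant has $g(z)\le f(z)$. The tangent is a minorant by convexity and attains this bound. If an affine minorant $g$ attains it, then $z$ minimizes $f-g$, so $\nabla g=\nabla f(z)$ and $g$ is the tangent. ■

**Proof (of Fact 2):** Let $\gamma$ be the gradient of the objective and fix $w\in\Theta$. Call $j$ active if $j(w)=0$. Let $R$ consist of the vectors $\nabla j(w)$ for active $j$ and $\pm\nabla h(w)$ for $h\in H$. Condition (1) says that $-\gamma$ is a nonnegative combination of $R$. By convexity, $r^\top(w'-w)\le0$ for all $r\in R$ and $w'\in\Theta$. Thus (1) implies $\gamma^\top(w'-w)\ge0$, and $w$ is a minimizer.

If $-\gamma$ is not such a combination, Farkas' lemma [2, §5.8.3] gives a vector $\xi$ with $\gamma^\top\xi<0$ and $r^\top\xi\le0$ for all $r\in R$. Add a small positive multiple of $\bar w-w$ to $\xi$. This preserves these inequalities and makes $\nabla j(w)^\top\xi<0$ for every active non-affine $j$, because $\nabla j(w)^\top(\bar w-w)\le j(\bar w)<0$. For small $s>0$, the point $w+s\xi$ is then feasible and has a smaller objective value. ■

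## B Proofs for Section 3 (Deep Case)

**Proof (of Lemma 3):** By acyclicity, the argument of $g_{vt}$ in (3) does not depend on the action of the zanni at $v$. This zanni chooses each $g_{vt}$ separately, so by Fact 1 it plays a best response exactly when each $g_{vt}$ is the tangent of $f_v$ at that argument. Likewise, the antagonist plays a best response exactly when each $A_t$ is the tangent of $\ell_t$ at $U_{\mathbf ot}$.

In topological order, with the antagonist last, these conditions prescribe each action in terms of earlier ones. Hence exactly one joint action with weights $\theta$ satisfies them. In it, $g_{vt}$ agrees with $f_v$ at its argument, so (3) reduces to (2) and $U_{vt}=c_{vt}$. ■

**Proof (of Lemma 4):** Fix $t$ and omit it from $x_{vt}$, $g_{vt}$, $c_{vt}$ and $U_{vt}$. Regard $c_v$ and $U_v$, computed with weights $\theta+\delta$, as functions of $\delta\in\mathbb R^{E_\rho}$. Equations (2) and (3) define them whether or not $\theta+\delta$ is feasible.

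If $(u,v)\in E_\rho$, then neither $u$ nor any ancestor of $u$ lies in $\rho$. So $c_u$ and $U_u$ do not depend on $\delta$, and both equal $c_u(0)$ by Lemma 3. On every other edge $\delta_{uv}=0$. The deviation therefore enters both (2) and (3) only through the affine bias
$$\beta_v(\delta)=x_v+\sum_{u\to v}\delta_{uv}\,c_u(0),$$
and the two recursions read
$$c_v=f_v\Big(\beta_v+\sum_{u\to v}\theta_{uv}\,c_u\Big),\qquad U_v=g_v\Big(\beta_v+\sum_{u\to v}\theta_{uv}\,U_u\Big).$$
Let $\hat c_v$ be the tangent of $c_v$ at $\delta=0$. By Lemma 3, $g_v$ is the tangent of $f_v$ at the argument it receives when $\delta=0$. The chain rule thus turns the first recursion into
$$\hat c_v=g_v\Big(\beta_v+\sum_{u\to v}\theta_{uv}\,\hat c_u\Big).$$
This is the second recursion, which has only one solution on an acyclic graph, so $U_v=\hat c_v$. Since $A_t$ is the tangent of $\ell_t$ at $c_{\mathbf o}(0)$, the chain rule also shows that $A_t(U_{\mathbf o})$ is the tangent at $\delta=0$ of $\ell_t(c_{\mathbf o})=L_t(\theta+\delta)$. Average over $t$ and change sign. ■

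**Proof (of Theorem 5):** By Lemma 3, a joint action with weights $\theta$ is a Nash equilibrium if and only if it is the expansion for $\theta$ and every protagonist plays a best response in it. By Lemma 4, the protagonist at $\rho$ does so if and only if $\theta_\rho$ minimizes $w\mapsto\nabla_{\theta_\rho}L(\theta)^\top w$ over $\Theta_\rho$. By Fact 2, this holds if and only if there are multipliers with
$$-\nabla_{\theta_\rho}L(\theta)=\sum_{j\in J_\rho}\mu_j\nabla j(\theta_\rho)+\sum_{h\in H_\rho}\lambda_h\nabla h(\theta_\rho),\qquad\mu_j\ge0,\quad\mu_j\,j(\theta_\rho)=0.$$
Each constraint involves the weights of just one group. These systems, taken over all $\rho$, are therefore the KKT conditions (1) for $L$ on $\Theta$, written one block of coordinates at a time. ■

**Proof (of Corollary 6):** With no constraints, (1) reads $\nabla L(\theta)=0$. ■

## C Discussion of [8]

The original proof occupies Appendix F of [8] and passes through nine lemmas. The steps correspond as follows.

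| Step | In [8] | Here |
|---|---|---|
| Zannis and antagonist play tangents | Lemmas 16–19 and 23 | Lemma 3, by the same idea |
| The protagonist's cost has gradient $\nabla L$ | Lemma 20, by backward induction on partial derivatives | Lemma 4 |
| Formula for the gradient | Lemma 21, by backward induction and a sum over paths | Not needed |
| The protagonist's cost is affine | Lemma 22, from the path formula | Lemma 4, the same identity |
| Best responses give the KKT conditions | Lemma 24 and its reversal in Theorem 25 | The same idea, as one chain of equivalences |

The saving lies in the three middle rows, which account for equations (11)–(31) of [8]. Lemma 4 gives the value, the gradient and the affine form of the protagonist's utility at once, so Lemmas 3 and 4 also recover every assertion of [8, Lemmas 3 and 23]. Neither proof avoids Fact 2, which [8] quotes as its Theorem 11.

No hypothesis has been added. Differentiability of the loss, the group condition and the constraint qualifications are all assumed in [8, Theorem 25 and Appendices B and C]. Corollary 6 is [8, Corollary 5], where we read "unbounded" as unconstrained.

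Finally, the group condition is used only in the second paragraph of the proof of Lemma 4, and it cannot be dropped. Take a path with two edges, identity gates, input $1$ and loss $(z-1)^2$. Then $\theta=0$ is a critical point of $L=(\theta_1\theta_2-1)^2$. Against the minorants in its expansion, $U^p=2\theta_1\theta_2-1$, so a protagonist owning both weights would gain by moving to $(1,1)$.
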